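# Dueling Bandits with Self-Imputed Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

When a preference vote is late or lost, a learner can enter its own predicted probability in its place. Wang et al. (2026) use this rule as a baseline for delayed dueling bandits and suggest that its errors reinforce themselves. We determine when they do. Suppose votes arrive with probability $\rho$, utility gaps are at most $S$, and imputed labels are never recomputed. There is an explicit threshold $\rho_c(S)\in(1/2,1)$, which tends to $1$ as $S$ grows. For $\rho\ge\rho_c(S)$, the regret is $\tilde O(d\sqrt T)$ in every dimension $d$. For $\rho<\rho_c(S)$, a deterministic schedule in a fixed dimension makes the estimator inconsistent, and every valid confidence radius can be forced into linear regret. Recomputing the labels at $O(d\log T/\rho)$ adaptively chosen times restores square-root regret for every $\rho>0$. For least squares with $\rho<1/2$, the worst-case cumulative error has exact order $T^{d(1-2\rho)}$.

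## 1 Introduction

A contextual dueling bandit learns a utility function from votes between pairs of arms (Saha, 2021; Bengs et al., 2022). Human votes come late, and some never come. Wang et al. (2026) model this with a waiting window of $M$ rounds, which a vote meets with probability $\rho$. Their inverse-probability-weighted estimator has a stated regret bound of $\tilde O(Md\sqrt T/\rho)$.

Their experiments also contain a simpler method, LDB-Heuristic, which uses the model's prediction as the label of each unanswered duel. It performs worse, and they attribute the failure of its neural version to self-reinforcing errors. They do not analyze it or specify whether old imputed labels are recomputed. We ask: **what fraction of the votes must be real before a learner can safely fill in the rest itself?**

Existing theory suggests that any positive fraction will do. For a fixed target distribution, an estimator retrained on accumulating real and self-generated data converges at rate $t^{-\min(\rho,1/2)}$, up to logarithms, whenever its clean rate is $t^{-1/2}$ and mild convexity conditions hold (Amin et al., 2026; Wang, Niu and Li, 2026).

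We show that this fails once the comparisons change over time, even for well-specified logistic regression. The required fraction is a constant $\rho_c(S)>1/2$, determined by the asymmetry of the Bernoulli relative entropy. For large $S$, even 99% real votes are too few. The main step is a schedule that passes an error around a finite cycle of items, so that more imputed labels support it on each lap. We complement it with a matching guarantee at and above the threshold, and with an inexpensive repair below it.

## 2 Problem Setting

We write $\|x\|_V=\sqrt{x^\top Vx}$ and $\mu(z)=1/(1+e^{-z})$, and identify arms with their feature vectors. In round $t$ the learner receives a finite set $\mathcal X_t\subset\mathbb R^d$, possibly chosen adaptively. It selects $x_{t,1},x_{t,2}\in\mathcal X_t$, which may coincide. Put $\phi_t=x_{t,1}-x_{t,2}$ and $z_t^*=\phi_t^\top\theta^*$.

**Modeling Preference Feedback.** The vote is $y_t\sim\mathrm{Bernoulli}(\mu(z_t^*))$. Its delay $D_t\in\{0,1,\dots,\infty\}$ is independent of the vote and of the past. If $D_t\le M$, the vote is delivered at the end of round $t+D_t$. Otherwise it is lost. Let $I_t=\mathbf 1\{D_t\le M\}$ and $\rho=\mathbb P(I_t=1)>0$. The learner knows which duels have been answered.

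**Performance Metric.** For estimates $\theta_0,\theta_1,\dots$, let $z_t=\phi_t^\top\theta_{t-1}$. With $x_t^*$ the best arm in $\mathcal X_t$, define

$$R_T=\sum_{t\le T}\theta^{*\top}(2x_t^*-x_{t,1}-x_{t,2}),\qquad \mathrm{Err}_T=\sum_{t\le T}(z_t-z_t^*)^2 .$$

**Assumption 2.1.** Arms have norm at most $1$, $\|\theta^*\|\le B$, and $|\theta^{*\top}(x-x')|\le S$ for all $x,x'\in\mathcal X_t$.

We put $\kappa=\dot\mu(2B)$ and $\Lambda=d\log(1+4T)$. In upper bounds, $C$ and $\tilde O$ hide constants depending only on $B$.

## 3 Algorithms

### 3.1 Frozen Imputation

**Estimating Reward Parameters.** Every past duel $s$ carries a label $\ell_s\in[0,1]$. For $\lambda\ge1$, define

$$\mathcal L_t(\theta)=\sum_{s\le t}\Big[\log(1+e^{\phi_s^\top\theta})-\ell_s\phi_s^\top\theta\Big]+\frac\lambda2\|\theta\|^2,\qquad V_t=\lambda I+\sum_{s\le t}\phi_s\phi_s^\top .$$

**Arm Recommendation Strategy.** We keep the selection rule of Wang et al. (2026), with confidence radius $\beta$.

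> **Algorithm 1 (Frozen).** Set $\theta_0=0$. In round $t$:
> 1. Choose $x_{t,1}$ to maximize $\theta_{t-1}^\top x$ over $\mathcal X_t$.
> 2. Choose $x_{t,2}$ to maximize $\theta_{t-1}^\top x+\beta\|x-x_{t,1}\|_{V_{t-1}^{-1}}$.
> 3. Enter the placeholder $\ell_t=\mu(z_t)$.
> 4. For each vote $y_s$ delivered in this round, set $\ell_s=y_s$.
> 5. Let $\theta_t$ minimize $\mathcal L_t$ over $\|\theta\|\le B$.

### 3.2 Refreshed Imputation

A *refresh* in round $t$ resets every remaining placeholder to $\mu(\phi_s^\top\theta_{t-1})$, just before Line 5.

> **Algorithm 2 (Refreshed).** Run Algorithm 1, and let $\tau$ be the round of the last refresh, initially $0$. Refresh in round $t$ whenever $\sum_{\tau<s\le t}\|\phi_s\|^2_{V_{s-1}^{-1}}>\kappa\rho$.

Additional refreshes are allowed, so our analysis also covers recomputing all placeholders in every round.

## 4 Theoretical Analysis

### 4.1 Regret Analysis for Frozen Imputation

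Let $\mathrm{kl}(b,a)=\int_a^b(u-a)\dot\mu(u)\,du$. This is the relative entropy of $\mathrm{Bernoulli}(\mu(b))$ with respect to $\mathrm{Bernoulli}(\mu(a))$. Define

$$\rho_c(S)=\sup_{|a|\le S,\ b\ne a}\ \frac{\mathrm{kl}(b,a)}{\mathrm{kl}(b,a)+\mathrm{kl}(a,b)} .$$

Lemma A.1 shows that $1/2<\rho_c(S)<1$, that $\rho_c(S)\to1/2$ as $S\to0$, and that

$$\rho_c(S)\ \ge\ \frac{\log\cosh(S/2)}{(S/2)\tanh(S/2)}\ \ge\ 1-\frac{2\log2}{S}.\tag{1}$$

For example, $\rho_c(5)>0.73$.

**Theorem 4.1 (At and above the threshold).** Suppose Assumption 2.1 holds and $\rho\ge\rho_c(S)$. Run Algorithm 1 with $\beta^2=C(\lambda+(M+1)\Lambda)/\delta$. With probability at least $1-\delta$,

$$\mathrm{Err}_T\le5\beta^2\Lambda,\qquad R_T\le3\beta\sqrt{5\Lambda T}.\tag{2}$$

If $\rho>\rho_c(S)$, one may instead take

$$\beta^2=C\Big(\lambda+(M+1)\Lambda+\frac{\log(1/\delta)}{\rho-\rho_c(S)}\Big).$$

The bound on $\mathrm{Err}_T$ holds for any rule for choosing the duels.

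For $\lambda=1$ and fixed $\rho,\delta$, the regret is therefore $\tilde O(d\sqrt{(M+1)T})$.

**Theorem 4.2 (Below the threshold).** Fix $S>0$, $0<\rho<\rho_c(S)$ and $\delta\in(0,1)$. Let each vote arrive immediately with probability $\rho$ and be lost otherwise. There exist $d$, $\theta^*\in\mathbb R^d$ and $c>0$ such that the following hold for every $\lambda\ge1$ and every $B\in[\|\theta^*\|,\infty]$.

(a) There is a deterministic infinite sequence of duels, drawn from a finite list, on which the frozen estimator satisfies $\liminf_T\mathrm{Err}_T/T\ge c$ with probability at least $1-\delta$.

(b) For every $\beta\ge\sqrt\lambda\|\theta^*\|$, there is a deterministic sequence of two-arm sets on which, with probability at least $1-\delta$, Algorithm 1 has $R_T\ge cT$ for all $T$.

Both sequences satisfy Assumption 2.1.

The condition in (b) only says that the initial confidence ellipsoid contains $\theta^*$. Both $\lambda$ and $\beta$ may be tuned to the horizon.

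The threshold comes from the potential $\mathcal L_t(\theta^*)-\mathcal L_t(\theta_t)$. A placeholder leaves the estimate unchanged but raises this potential by $\mathrm{kl}(z_t,z_t^*)$. A real vote lowers it by about $\mathrm{kl}(z_t^*,z_t)$ on average. At or above the threshold, the second effect always compensates for the first.

The converse is harder, because repeating any one duel shrinks its error. Our schedule lets the error on an item shrink slightly, and then links that item to a weakly determined one, which inherits the error at full size. Phase lengths grow geometrically. An item left alone for a whole lap thus becomes weakly determined again and can be reused.

### 4.2 Regret Analysis for Refreshed Imputation

**Theorem 4.3.** Suppose Assumption 2.1 holds, and let $\rho\in(0,1]$ be arbitrary. Run Algorithm 2 with $\beta^2=C(\lambda+M+\Lambda+\log(1/\delta))/\rho$. Its rule triggers at most $5\Lambda/(\kappa\rho)$ refreshes, and (2) holds with probability at least $1-\delta$. For $\lambda=1$,

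$$R_T=\tilde O\Big(\sqrt{d(d+M)T/\rho}\Big).$$

This has better dependence on $M$ and $\rho$ than the bound of Wang et al. (2026). Their estimator, however, does not need to distinguish a missing vote from a zero. The adaptive timing of the refreshes matters:

**Corollary 4.4.** In the setting of Theorem 4.2(b), suppose refreshes occur in $q$ rounds of $[T]$ fixed in advance. Then some deterministic sequence of arm sets forces $R_T\ge c(T-q)/(q+1)$ with probability at least $1-\delta$.

Below the threshold, a fixed timetable therefore needs $\tilde\Omega(\sqrt T)$ refreshes to reach $\tilde O(\sqrt T)$ regret.

## 5 An Exactly Solvable Case

The dimension in Theorem 4.2 is not optimized. For the squared loss, the role of the dimension can be computed exactly. Let $y_t=z_t^*+\nu_t$, with independent centered noise of variance at most $1$. Each label arrives immediately with probability $\rho$, and is otherwise frozen at $z_t$. Let $\theta_t=V_t^{-1}\sum_{s\le t}\ell_s\phi_s$, with $\lambda=1$.

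**Theorem 5.1.** Fix $d\ge1$ and $0<\rho<1/2$. The supremum of $\mathbb E\,\mathrm{Err}_T$ over $\|\theta^*\|\le1$ and deterministic designs with $\|\phi_t\|\le2$ is $\Theta(T^{d(1-2\rho)})$.

For $d=1$ this agrees with the known rate for mean estimation. In general, the worst-case average error vanishes in this range exactly when $\rho>(d-1)/(2d)$. In two dimensions it already diverges for $\rho<1/4$.

## 6 Related Work

### 6.1 Dueling Bandits with Delayed Feedback

Vernade et al. (2020) study waiting windows in linear bandits. Yi, Kang and Li (2024) treat delayed duels with finitely many arms, and Wang et al. (2026) and Oh (2026) treat linear utilities. Entering the predicted value for a pending observation is familiar from Gaussian process optimization (Desautels, Krause and Burdick, 2014), where the placeholder is temporary. A refresh followed by a refit is an EM step (Dempster, Laird and Rubin, 1977). Our trigger adapts the rare-switching idea of Abbasi-Yadkori, Pál and Szepesvári (2011).

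### 6.2 Learning from Self-Generated Data

Gerstgrasser et al. (2024) show that accumulating data can prevent model collapse. The closest results to ours are those of Amin et al. (2026) and Wang, Niu and Li (2026), quoted in the introduction. For a fixed distribution they find a change of rate at $\rho=1/2$, with consistency on both sides.

Failures are known in other settings. These include zero-one empirical risk minimization with a majority of synthetic labels (Amin et al., 2026), specially constructed likelihood families without fresh data (Barzilai and Shamir, 2025), and adversarial replay of old predictions (Dmitriev et al., 2025). In Theorem 4.2 the loss is smooth and strictly convex, votes are lost independently, and most labels can be real. We know of no earlier inconsistency result or sharp threshold in that setting.

### 6.3 Proof Techniques

Our potential is the Bregman divergence used for online exponential families by Azoury and Warmuth (2001). The ratio defining $\rho_c$ is a variant of the symmetry coefficient of Bauschke, Bolte and Teboulle (2017). Geometrically growing cycles also drive the unstable queueing networks of Kumar and Seidman (1990).

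## 7 Conclusion

Frozen self-imputation is safe in all dimensions exactly when $\rho\ge\rho_c(S)$. Logarithmically many well-timed refreshes make it safe for every $\rho>0$. Our negative results use designed schedules, so they do not by themselves explain the experiments of Wang et al. (2026). The smallest failing dimension for the logistic loss remains open, as does the neural case.

---

## A Overview and Notation

Appendix B proves Theorems 4.1 and 4.3. Appendix C proves Theorem 4.2 and Corollary 4.4. Appendix D proves Theorem 5.1.

**Notation Recap.** The $\sigma$-field $\mathcal F_{t-1}$ contains the duels up to round $t$ and all earlier votes and delays, whether delivered or not. We write $\mathcal E_t=\mathcal L_t(\theta^*)-\mathcal L_t(\theta_t)\ge0$. Note that

$$\mathrm{kl}(b,a)+\mathrm{kl}(a,b)=(\mu(b)-\mu(a))(b-a),\qquad \mathrm{kl}(b,a)\le\min\{|b-a|,(b-a)^2/8\}.$$

**Key Technical Tools.** Ville's inequality states that a nonnegative supermartingale started at $G$ ever exceeds $G/\delta$ with probability at most $\delta$.

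Next, $h_t=\|\phi_t\|^2_{V_t^{-1}}$ satisfies $1-h_t=\det V_{t-1}/\det V_t$ and $h_t/(1-h_t)=\|\phi_t\|^2_{V_{t-1}^{-1}}\le4$. This gives the elliptical potential bounds

$$h_t\le\frac45,\qquad \sum_{t\le T}h_t\le\Lambda,\qquad\sum_{t\le T}\|\phi_t\|^2_{V_{t-1}^{-1}}\le5\Lambda.\tag{3}$$

**Lemma A.1 (The Threshold).** The supremum defining $\rho_c(S)$ is attained at $a=-S$, $b=-S+\Delta$ for some $\Delta\in(0,2S)$. Moreover $1/2<\rho_c(S)<1$, inequality (1) holds, and $\rho_c(S)\to1/2$ as $S\to0$.

*Proof.* By symmetry, take $\Delta=b-a>0$. The ratio is the mean of the density on $[0,1]$ proportional to $\dot\mu(a+\Delta u)$. Since $\dot\mu$ is log-concave, $\dot\mu(a+\Delta u)/\dot\mu(-S+\Delta u)$ is nonincreasing in $u$ for $a\ge-S$. The mean is therefore largest at $a=-S$.

For $\Delta\ge2S$, the density at $\frac12+v$ is at most the density at $\frac12-v$ for $v\geq 0$, so the mean is at most $1/2$. For $\Delta=S$ the density is increasing, so the mean exceeds $1/2$. Evaluating the ratio at $\Delta=S$ gives (1). The remaining claims follow because the mean is continuous in $(S,\Delta)$, is below $1$, and equals $1/2$ at $\Delta=0$. ∎

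## B Proofs of the Upper Bounds

**Proof Strategy.** We first show that a bound on $\mathcal E_t$ suffices. We then bound $\mathcal E_t$ by a supermartingale for frozen labels, and by a contraction for refreshed labels.

### B.1 Confidence Ellipsoid and Regret

**Lemma B.1.** If $\mathcal E_t\le\kappa\beta^2/2$ for all $0\le t\le T$, then (2) holds.

*Proof.* First-order optimality of $\theta_t$ on the ball gives

$$\mathcal E_t\ge\sum_{s\le t}\mathrm{kl}(\phi_s^\top\theta_t,z_s^*)+\frac\lambda2\|\theta_t-\theta^*\|^2\ge\frac\kappa2\|\theta_t-\theta^*\|_{V_t}^2.\tag{4}$$

Hence $\|\theta_t-\theta^*\|_{V_t}\le\beta$. Put $w_t=\beta\|\phi_t\|_{V_{t-1}^{-1}}$. Then $|z_t-z_t^*|\le w_t$, and (3) bounds $\mathrm{Err}_T$.

By Line 2,

$$\theta^{*\top}(x_t^*-x_{t,1})\le\theta_{t-1}^\top(x_t^*-x_{t,1})+\beta\|x_t^*-x_{t,1}\|_{V_{t-1}^{-1}}\le w_t-z_t .$$

By Line 1, $z_t\ge0$. The regret of round $t$ is thus at most $2(w_t-z_t)+z_t^*\le3w_t$. Cauchy–Schwarz and (3) finish the proof. ∎

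### B.2 Proof of Theorem 4.1

Write $p_s=\mu(z_s)$. We follow the potential $\mathcal L(\theta^*)-\min\mathcal L$ as labels change one at a time. It starts at no more than $\lambda B^2/2$.

Entering the placeholder $p_s$ adds a convex term that is already minimized at $\theta_{s-1}$. The minimizer stays fixed, and the potential rises by $\mathrm{kl}(z_s,z_s^*)$.

Suppose $y_s$ replaces $p_s$ in round $u$, moving the minimizer from $\theta$ to $\theta'$. The loss changes by a linear function with gradient $-(y_s-p_s)\phi_s$. The potential therefore rises by at most

$$(y_s-p_s)\phi_s^\top(\theta'-\theta^*)=(y_s-p_s)(z_s-z_s^*)+(y_s-p_s)\phi_s^\top(\theta'-\theta_{s-1}).$$

Strong convexity also gives $\|\theta'-\theta\|_{V_u}\le\|\phi_s\|_{V_u^{-1}}/\kappa$.

The vector $\theta'-\theta_{s-1}$ is a sum of such moves. Each is caused by a distinct vote $s'$ with $|s-s'|\le M$, in a round no earlier than $\max(s,s')$. The last term above is thus at most $\kappa^{-1}\sum_{|s'-s|\le M}\sqrt{h_sh_{s'}}$. By (3), these terms total at most $(2M+1)\Lambda/\kappa$.

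At the end of any round, at most $M$ votes with $I_s=1$ are still pending. Since $|z_s-z_s^*|\le4B$, we obtain

$$0\le\mathcal E_t\le G+\sum_{s\le t}X_s,$$

where

$$G=\frac{\lambda B^2}2+4BM+\frac{(2M+1)\Lambda}\kappa,\qquad X_s=\mathrm{kl}(z_s,z_s^*)+I_s(y_s-p_s)(z_s-z_s^*).$$

Let $H_s=(p_s-\mu(z_s^*))(z_s-z_s^*)\ge0$. By the definition of $\rho_c$,

$$\mathbb E[X_s\mid\mathcal F_{s-1}]=\mathrm{kl}(z_s,z_s^*)-\rho H_s\le-(\rho-\rho_c)H_s\le0 .$$

So $G+\sum_{s\le t}X_s$ is a nonnegative supermartingale. With probability at least $1-\delta$ it never exceeds $G/\delta$.

If $\rho>\rho_c$, use $|X_s|\le2|z_s-z_s^*|\le8B$ and $X_s^2\le4H_s/\kappa$. Put $\nu=\min\{1/(8B),\kappa(\rho-\rho_c)/4\}$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ shows that $\exp(\nu\sum_{s\le t}X_s)$ is a supermartingale. Thus $\mathcal E_t\le G+\nu^{-1}\log(1/\delta)$ for all $t\le T$, with probability at least $1-\delta$. In both cases Lemma B.1 applies. ∎

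### B.3 Proof of Theorem 4.3

The number of triggered refreshes is bounded by (3). For $\|\theta\|\le B$, let $k_s(\theta)=\mathrm{kl}(\phi_s^\top\theta,z_s^*)$, and let $g_s(\theta)$ be the log-likelihood ratio of $\theta$ to $\theta^*$ for the vote $y_s$. Both are $C$-Lipschitz in $\theta$ and at most $4B$ in absolute value.

For fixed $\theta$, the processes

$$\exp\Big(\sum_{s\le t}I_sg_s(\theta)\Big)\quad\text{and}\quad\exp\Big(\frac1{4B}\sum_{s\le t}(\rho/2-I_s)k_s(\theta)\Big)$$

are supermartingales. For the second, use $e^{-x}\le1-x/2$ on $[0,1]$. Apply Ville's inequality on a $1/T$-net of the ball, of size at most $(1+2BT)^d$. With probability at least $1-\delta$, for all $t\le T$ and $\|\theta\|\le B$,

$$\sum_{s\le t}I_sg_s(\theta)\le\Gamma,\qquad\sum_{s\le t}(1-I_s)k_s(\theta)\le\Big(1-\frac\rho2\Big)\sum_{s\le t}k_s(\theta)+\Gamma,\tag{5}$$

where $\Gamma=C(\Lambda+\log(1/\delta))$.

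Fix $t$. Let $\tau\le t$ be the latest refresh, and put $\bar{\mathcal E}=\max_{s<t}\mathcal E_s$. A placeholder $\mu(b)$ contributes at most $\mathrm{kl}(b,z_s^*)$ to $\mathcal E_t$, because its loss is minimized at logit $b$. We bound the contributions by type.

- The regularizer, the rounds with $I_s=1$, and round $\tau$ contribute at most $\lambda B^2/2+\Gamma+8BM+4B$. The term $8BM$ accounts for pending votes.
- Lost votes with $s<\tau$ have $b=\phi_s^\top\theta_{\tau-1}$. By (4) and (5), they contribute at most $(1-\rho/2)\bar{\mathcal E}+\Gamma$.
- Lost votes with $s>\tau$ have $b=z_s$. By (4) and the refresh rule, they contribute at most $\frac{\bar{\mathcal E}}{4\kappa}\sum_{\tau<s\le t}\|\phi_s\|^2_{V_{s-1}^{-1}}\le\rho\bar{\mathcal E}/4$.

Hence $\mathcal E_t\le(1-\rho/4)\bar{\mathcal E}+C(\lambda+M+\Gamma)$. Induction gives $\mathcal E_t\le4C(\lambda+M+\Gamma)/\rho$, and Lemma B.1 applies. ∎

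## C Proof of the Lower Bound

**Proof Strategy.** We first analyze the unconstrained estimator on a prescribed schedule. Linking phases receive nearly correct labels on average (Lemma C.1), which makes the errors of consecutive items nearly proportional (Lemma C.2). Earlier ratings then keep the current error from shrinking quickly (Lemma C.3). Finally, we show that the norm constraint is inactive and that Algorithm 1 can be made to follow the schedule.

### C.1 The Schedule

Work in $\mathbb R^{k+1}$ with basis $e_0,\dots,e_k$. Extend the positive indices cyclically, so that $e_{j+k}=e_j$ for $j\ge1$. Let

$$\theta^*=(2S/\gamma,-S,\dots,-S).$$

Stage $j\ge1$ has two phases.

- **Rating:** $n_j$ duels with feature $e_j$. In stage $1$ only, the feature is $\gamma e_0+e_1$.
- **Linking:** $Wn_j$ duels with feature $re_{j+1}-e_j$.

A feature $\phi$ is realized by the arms $\pm\phi/2$. The true logits are $-S$, $S$ and $(1-r)S$, so Assumption 2.1 holds. Let $T_j$ be the last round of stage $j$, with $T_j=0$ for $j\le0$.

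**Growth of the stages.** Put $F(u)=\mu(u-S)$. By Lemma A.1, there is $\Delta\in(0,2S)$ with $\Delta^{-1}\int_0^\Delta u\,dF(u)>\rho[F(\Delta)-F(0)]$. Define

$$\alpha_i=r^i\big[F(r^i\Delta)-F(r^{i+1}\Delta)\big],\qquad A=\rho\big[F(r\Delta)-F(0)\big].$$

Since $\sum_{i\ge1}\alpha_i\ge\Delta^{-1}\int_0^{r\Delta}u\,dF(u)$, we can fix $r\in(1/2,1)$ with $\sum_{i\ge1}\alpha_i>A$. This is the only use of $\rho<\rho_c$.

Choose $J_0$, $g>1$, $\omega>0$ and then $C_0\ge1$ so that

$$\sum_{i=1}^{J_0}\alpha_ig^{-i}\ge A+3\omega,\qquad C_0\alpha_ig^{-i}\ge A+3\omega\quad(1\le i\le J_0).$$

Set $n_1=\lceil C_0N\lambda g\rceil$, and $n_j=\lceil N\lambda g^j\rceil$ for $j\ge2$. Put $C_1=2C_0g/(g-1)$, and fix $J\ge J_0$ with $C_1g^{-J}\le\omega$. For large $N$,

$$\sum_{i=1}^{\min(J,j-1)}\alpha_in_{j-i}\ge(A+2\omega)n_j\qquad(j\ge2).\tag{6}$$

For $j\le J_0$, the term $i=j-1$ alone gives (6). Since $N\lambda g^j\le n_j\le2C_0N\lambda g^j$, we also have

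$$\sum_{l\le j-i}n_l\le C_1g^{-i}n_j,\qquad n_j\le C_1g^in_{j-i}\qquad(0\le i<j).\tag{7}$$

**Remaining constants.** Put $\sigma=r(1-r)\Delta/4$. Make the following choices in order. None depends on $\lambda$.

1. Take $\xi\in(0,1)$ with $\xi\le\sigma$ and $(J+2)C_1\xi\le\omega$.
2. Take $\xi'>0$ such that $|a|\le S$ and $|\mu(b)-\mu(a)|\le2\xi'$ imply $|b-a|\le\xi$.
3. Take an integer $W\ge(C_1+1)C_1g^J/\xi'$.
4. Take $0<\eta<\min\{\omega/6,\ \xi',\ \rho\mu(-S)/2\}$ with $9(2\eta)^\rho\le\xi'$.
5. Using (7), take $k\ge J+2$ and then $N\ge1/\eta$ so large that, for all $j$,
$$E_j:=T_{j+1-k}+\sqrt{2k\lambda T_j}\le\eta n_j/2.$$
6. Take $\gamma\in(0,1]$ with $\gamma n_1/\lambda\le\xi$ for all $\lambda\ge1$.

We remain free to increase $N$ and then decrease $\gamma$.

**Noise.** Each label has the form

$$\ell_s=\rho\mu(z_s^*)+(1-\rho)\mu(z_s)+\zeta_s,\tag{8}$$

where the $\zeta_s$ are martingale differences with $|\zeta_s|\le1$. Let $\mathcal G$ be the event that, in each phase of each stage $j$, all partial sums of $\zeta_s$ from the start of the phase are at most $\eta n_j$ in absolute value. The maximal Azuma–Hoeffding inequality gives

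$$\mathbb P(\mathcal G^c)\le4\sum_{j\ge1}\exp\big(-\eta^2Ng^j/(2W)\big),$$

which tends to $0$ as $N\to\infty$. From now on we work on $\mathcal G$.

### C.2 Key Lemmas

Let $\varepsilon_l(t)=e_l^\top(\theta_t-\theta^*)$. Let $P_l(t)$ be the sum of the residuals $\mu(\phi_s^\top\theta_t)-\ell_s$ over the rating rounds $s\le t$ of stage $l$. Define $Q_l(t)$ likewise for its linking rounds. Each residual is at most $1$ in absolute value.

Optimality, together with $\frac\lambda2\|\theta_t\|^2\le\mathcal L_t(\theta_t)\le\mathcal L_t(0)\le t$, gives

$$\sum_{s\le t}\big(\mu(\phi_s^\top\theta_t)-\ell_s\big)\phi_s=-\lambda\theta_t,\qquad\|\lambda\theta_t\|\le\sqrt{2\lambda t}.\tag{9}$$

Coordinate $0$ of (9) shows that $|e_0^\top\theta_t|\le\gamma n_1/\lambda\le\xi$ at all times.

Let $T_{j-1}\le t\le T_j$ and $l_0=\max(1,j+2-k)$. The vectors $e_{l_0},\dots,e_{j+1}$ are distinct. For $l_0\le i\le j+1$, take the inner product of (9) with $v=\sum_{l=l_0}^ir^{i-l}e_l$. This vector is orthogonal to the linking features of stages $l_0,\dots,j$, except that of stage $i$. Its inner product with any older feature is at most $1$ in absolute value, and $\|v\|\le\sqrt k$. Hence

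$$\Big|\sum_{l=l_0}^ir^{i-l}P_l(t)-Q_i(t)\Big|\le E_j.\tag{10}$$

Since $P_{j+1}(t)=Q_{j+1}(t)=0$, the case $i=j+1$ yields

$$\Big|\sum_{l=l_0}^jr^{j-l}P_l(t)\Big|\le\eta n_j.\tag{11}$$

**Lemma C.1 (Accurate Labels).** At the end of any linking phase, and of the first rating phase, the average label of that phase is within $\xi'$ of its true win probability $p^*$.

*Proof.* Let the phase belong to stage $j$. Throughout the phase, its residual sum is at most $E_j/r\le\eta n_j$ in absolute value. For a linking phase, this follows from coordinate $e_{j+1}$ of (9), because every earlier use of that coordinate ended by time $T_{j+1-k}$. For the first rating phase, use coordinate $e_1$.

Let $q_n$ be the fitted probability minus $p^*$ after $n$ rounds of the phase, and put

$$U_n=(1-\rho)\sum_{i=0}^{n-1}|q_i|+2\eta n_j .$$

By (8), the sum of $\ell_s-p^*$ over these $n$ rounds is at most $U_n-\eta n_j$ in absolute value. The residual bound then gives $n|q_n|\le U_n$. So $U_{n+1}\le(1+(1-\rho)/n)U_n$.

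At $\bar n=\lceil\eta n_j\rceil\le2\eta n_j$ we have $U_{\bar n}\le3\bar n$. For $n\ge n_j$, it follows that

$$U_n/n\le3e(\bar n/n)^\rho\le9(2\eta)^\rho\le\xi'. \qquad∎$$

**Lemma C.2 (Proportional Errors).** Let $T_{j-1}\le t\le T_j$ and $\max(1,j-J)\le i\le j$. If stage $i$ is complete at time $t$, then $|r\varepsilon_{i+1}(t)-\varepsilon_i(t)|\le\xi$.

*Proof.* By (10), (7) and the choice of $W$, we have $|Q_i(t)|\le(C_1+1)n_j\le\xi'Wn_i$. The fitted probability of link $i$ is therefore within $\xi'$ of its average label. By Lemma C.1, it is within $2\xi'$ of the true probability. Its logit error $r\varepsilon_{i+1}(t)-\varepsilon_i(t)$ is thus at most $\xi$ in absolute value. ∎

**Lemma C.3 (Persistent Error).** For every $j\ge2$, we have $\varepsilon_j(T_{j-1})\ge\Delta$, and $\varepsilon_j(t)\ge r\Delta+\xi$ for all $T_{j-1}\le t\le T_j$.

*Proof.* At time $T_1$, (11) and Lemma C.1 show that the fitted logit of $\gamma e_0+e_1$ is at least $S-\xi$. Hence $\varepsilon_1(T_1)\ge2S-2\xi$. Lemma C.2 gives $r\varepsilon_2(T_1)\ge2S-3\xi\ge r\Delta$, which is the first claim for $j=2$.

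Now assume the first claim for some $j\ge2$, and put $t_0=T_{j-1}$. Suppose the second claim first fails at time $t_1$. Then $t_1>t_0$, since $r\Delta+\xi<\Delta$.

Every placeholder entered in the rating phase of stage $j$ up to time $t_1$ is at least $F(r\Delta+\xi)$. The fitted probability at $t_1$ is smaller than this. Since $F$ is $\frac14$-Lipschitz, (8) gives

$$P_j(t_1)\le(A+\xi/4+\eta)n_j .$$

Apply (11) at $t_0$ and at $t_1$, and use $P_j(t_0)=0$:

$$\sum_{i=1}^{j-l_0}r^i\big[P_{j-i}(t_0)-P_{j-i}(t_1)\big]\le(A+\xi/4+3\eta)n_j.\tag{12}$$

We next bound the left side from below. For $i\le\min(J,j-1)$, Lemma C.2 gives $|\varepsilon_{j-i}-r^i\varepsilon_j|\le J\xi$ at both times. Allow one more $\xi$ for coordinate $0$ in stage $1$. The fitted logit of the rating feature of stage $j-i$ is then

- at least $-S+r^i\Delta-(J+1)\xi$ at time $t_0$;
- at most $-S+r^{i+1}\Delta+(J+2)\xi$ at time $t_1$.

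The labels of that phase are frozen, so they cancel in the difference. Term $i$ of (12) is therefore at least $(\alpha_i-(2J+3)\xi/4)\,n_{j-i}$. The terms with $i>J$ total at least $-\sum_{l<j-J}n_l\ge-\omega n_j$.

By (6) and (7), the left side of (12) is at least $(A+\omega-(2J+3)C_1\xi/4)\,n_j$. This forces

$$\omega\le(J+2)C_1\xi/2+3\eta<\omega,$$

a contradiction. So the second claim holds for $j$. Lemma C.2 at time $T_j$ then gives $r\varepsilon_{j+1}(T_j)\ge r\Delta$, completing the induction. ∎

**Lemma C.4 (Bounded Estimates).** There is a constant $C_2$, independent of $N$, $\gamma$ and $\lambda$, with $\|\theta_t\|\le C_2$ for all $t\ge T_{k+1}$.

*Proof.* Take $j\ge k+2$ with $T_{j-1}\le t\le T_j$. Each of $e_1,\dots,e_k$ was rated in a completed stage $l\in[j-k,j-1]$. By (8), the average label of that phase lies in $[c_0,1-c_0]$, where $c_0=\rho\mu(-S)/2$. Its loss is thus at least $c_0n_l|e_l^\top\theta_t|$.

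All loss terms are nonnegative, and $\mathcal L_t(\theta_t)\le T_j\le(W+1)C_1^2g^kn_l$. This bounds the coordinates $1,\dots,k$. Coordinate $0$ is at most $\xi$ in absolute value. ∎

### C.3 Proof of Theorem 4.2

We use $m$ orthogonal copies of the construction, so $d=m(k+1)$. The number $m$ is fixed below, independently of $N$ and $\gamma$. Choose $N$ so that $\mathcal G$ holds in every copy with probability at least $1-\delta$. The loss separates over the copies, and $V_t$ is block diagonal. Times below are counted within a copy.

For $t\le T_{k+1}$, (9) gives $\|\theta_t\|^2\le2T_{k+1}/\lambda$, which is bounded independently of $\lambda$ and $\gamma$. Together with Lemma C.4, this shows that for small $\gamma$ every copy's estimate always has norm below $2S/\gamma$. The constraint in Line 5 is therefore inactive.

**Part (a).** Run the first copy forever. If $T_j\le T\le T_{j+1}$ with $j\ge2$, Lemma C.3 gives $\mathrm{Err}_T\ge(r\Delta)^2n_j$. By (7), this is at least a constant multiple of $T$.

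**Part (b).** We have $\beta^2\ge4\lambda S^2/\gamma^2$. Let $j$ be the largest index with $4C_2^2T_j\le\beta^2$. For small $\gamma$, it satisfies $j\ge k+1$. Offer the first $j$ stages of each copy in turn.

*The algorithm plays every offered duel.* On the arms $\pm\phi/2$, Line 2 picks a different arm from Line 1 whenever $|\phi^\top\theta_t|<\beta\|\phi\|_{V_t^{-1}}$. Within a copy $V_t\preceq(\lambda+2t)I$, so it suffices that

$$\|\theta_t\|^2(\lambda+2t)<\beta^2 .$$

For $t\le T_{k+1}$, the left side is at most $\lambda$ times a constant independent of $\gamma$, so the inequality holds for small $\gamma$. For $T_{k+1}\le t\le T_j$, it is at most $3C_2^2T_j<\beta^2$.

Reversing a duel replaces $(\phi,\ell)$ by $(-\phi,1-\ell)$ and leaves the loss unchanged. By induction, the algorithm follows the schedule. Each of these rounds costs at least $(1-r)S$.

*The algorithm can then be trapped.* At the end of stage $j$, Lemmas C.2 and C.3 give

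$$(e_j-e_{j-1})^\top\theta\ge(1-r)r\Delta-\xi\ge2\sigma,\qquad e_j^\top\theta\ge-S .$$

Let $w=(1+\sigma/S)e_j-e_{j-1}$. Then $\|w\|\le2$, $w^\top\theta^*=-\sigma$ and $w^\top\theta\ge\sigma$.

By the maximality of $j$ and (7), $\beta^2\le C_3\min(n_{j-1},n_j)$, with $C_3$ independent of $N$, $\gamma$ and $\lambda$. The last two rating phases therefore ensure $\beta^2\|w\|^2_{V^{-1}}\le4C_3$.

Fix $m>4C_3/\sigma^2$, and let $\bar w$ be the average of the $m$ copies of $w$. Then

$$\bar w^\top\theta^*=-\sigma,\qquad\bar w^\top\theta\ge\sigma>\beta\|\bar w\|_{V^{-1}}.$$

Offer $\{\bar w/2,-\bar w/2\}$ from now on. Lines 1 and 2 both choose the worse arm $\bar w/2$. This duel has feature $0$, so neither $\theta$ nor $V$ changes again, and each round costs $2\sigma$. Hence $R_T\ge\min\{(1-r)S,2\sigma\}\,T$ for all $T$. ∎

**Proof of Corollary 4.4.** Some run of at least $(T-q)/(q+1)$ consecutive rounds contains no refresh. Offer a single arm until that run begins, which keeps $\theta=0$ and $V=\lambda I$. Then start the sequence from part (b). ∎

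## D Proof of Theorem 5.1

Let $b_t=\theta_t-\theta^*$, $u_t=\phi_t^\top b_{t-1}$ and $q=1-2\rho$. Constants here depend on $d$ and $\rho$. The estimator obeys

$$b_t=b_{t-1}-I_t(u_t-\nu_t)V_t^{-1}\phi_t.\tag{13}$$

**Upper bound.** Put $a_t=\mathbb E\|b_t\|^2_{V_t}$. Expanding (13) gives

$$a_t-a_{t-1}=(q+\rho h_t)\,\mathbb Eu_t^2+\rho h_t\,\mathbb E\nu_t^2 .$$

In particular, $q\,\mathbb E\,\mathrm{Err}_T\le a_T$. Since $\mathbb Eu_t^2\le a_{t-1}h_t/(1-h_t)$ and $h_t\le4/5$,

$$a_t+1/q\le(a_{t-1}+1/q)(1+qh_t+5h_t^2).$$

Also $h_t^2\le4\phi_t^\top V_t^{-2}\phi_t\le4(\operatorname{tr}V_{t-1}^{-1}-\operatorname{tr}V_t^{-1})$, so $\sum_th_t^2\le4d$. With (3), this gives $a_T\le(1+1/q)e^{20d}(1+4T)^{dq}$.

**Lower bound.** Take $\theta^*=e_1$ and $n=\lfloor T/(2d)\rfloor$. For $i=1,\dots,d$, play $e_i$ for $n$ rounds and then, if $i<d$, play $e_i+e_{i+1}/\sqrt n$ for $n$ rounds. Fill the remaining rounds with the feature $0$.

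Consider a phase with feature $\phi$, initial matrix $V$ and initial mean error $\bar b$. Put $v=\phi^\top V^{-1}\phi$. By (13) and the Sherman–Morrison formula, the mean error after $l$ rounds of the phase is

$$\bar b-(1-\pi_l)\frac{\phi^\top\bar b}{v}V^{-1}\phi,\qquad\text{where}\quad\pi_l=\prod_{s=1}^l\Big(1-\frac{\rho v}{1+sv}\Big)\ge c(l+1)^{-\rho}.$$

Playing $e_i$ thus multiplies the mean error in coordinate $i$ by at least $cn^{-\rho}$.

When the next phase begins, coordinate $i+1$ is untouched and has zero error, and $1/n\le v\le2/n$. Hence $\pi_n\le e^{-\rho/2}$. At the end of that phase, the mean error in coordinate $i+1$ has magnitude at least $\frac12(1-e^{-\rho/2})\sqrt n\,|e_i^\top\bar b|$.

The last phase therefore starts with a mean error of magnitude at least $cn^{(d-1)(1/2-\rho)}$ in coordinate $d$. By Jensen's inequality,

$$\mathbb E\,\mathrm{Err}_T\ge c\,n^{(d-1)q}\sum_{l=0}^{n-1}(l+1)^{-2\rho}\ge c\,n^{dq}.\qquad∎$$
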